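# A Single-Attribute Formula for Asymptotically Optimal $\ell_p$-Norm Metric Differential Privacy under Additive Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-based mechanisms for *metric differential privacy (mDP)* become intractable as the dimension grows. Existing designs therefore split the privacy budget among coordinates or small groups of coordinates. We determine what can be achieved without such a split.

We consider records of $N$ attributes from a fixed cube, a finite output alphabet per attribute, and an additive Lipschitz loss. Privacy is pure $\ell_p$-norm mDP with $1<p\le\infty$ and total budget $\epsilon N^{1-1/p}$. For i.i.d. attributes, the optimal loss converges to a quantity defined on a single attribute. One minimizes the loss of a pair $(X,Y)$ subject to
$$I(X;Y)-I(X';Y)\le\epsilon\|X-X'\|_{p}\quad\text{for every jointly distributed }X',$$
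and takes the upper semicontinuous envelope in the prior. The envelope is unnecessary for finitely supported priors and for scalar priors with a continuous positive density. One prior-free mechanism attains the limit. It is exactly private on the whole continuous domain and runs in expected time polynomial in $N$ in real arithmetic. For uniform bits under the Euclidean metric, the limiting advantage over guessing is $(\frac34+o(1))(\epsilon/2)^{2/3}$ as $\epsilon\to0$. Dimension-wise composition and remapped additive noise achieve at most $\epsilon/4$.

## 1 Introduction

*Metric differential privacy* [2] requires two records to be hard to distinguish when they are close. It is widely used for locations [3], and it applies equally to traces, sensor readings and feature vectors, which have many coordinates.

Two families of mechanisms are available for such records. *Pre-defined noise mechanisms* add noise calibrated to the metric [3, 7], possibly followed by Bayesian remapping [8]. They scale well, but the noise ignores the task. *Optimization-based mechanisms* minimize the loss by linear programming [4]. Qiu [1] brought this approach to continuous domains by optimizing at anchor points and interpolating between them. Privacy is certified by a *dimension-wise composition* rule, which assigns a fixed budget to each coordinate. Later work applies the same rule to multi-resolution grids [5] and to groups of attributes [6].

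The number of anchors in [1] is exponential in the dimension, and the budget allocation is found by search. Both are left there as obstacles to be overcome. They raise a more basic question: *what is the best utility that $\ell_p$-norm mDP permits in high dimension, and can any allocation of budgets reach it?*

**Our contributions.** We answer this question asymptotically, for $1<p\le\infty$, additive Lipschitz losses and finite output alphabets. The attribute space is fixed and the total budget is $\epsilon N^{1-1/p}$, the scale at which dimension-wise composition gives each attribute the budget $\epsilon$. The answer rests on a condition that we call *stability*: moving the input by $t$ in $L_p$ norm may destroy at most $\epsilon t$ nats of its information about the output.

- We show that stability determines the limiting optimal loss, both for i.i.d. priors and in the worst case over records (**Theorem 1**).
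- For $p<\infty$ and independent coordinates, we find the exact composition rule for stability. Each coordinate has a budget *curve*, and the curves add (**Theorem 2**).
- We give an exactly private, prior-free mechanism that attains the limit in expected polynomial time (**Theorem 3**). A blocked version, for which we claim no running time, is asymptotically optimal for all stationary priors at once (**Corollary 1**).
- We solve the case of uniform bits in closed form for $p<\infty$ (**Theorem 4**). As $\epsilon\to0$, the optimal advantage exceeds that of additive noise, and of composition over groups of bounded size, by an unbounded factor.

Section 2 fixes the model, and Section 3 presents the framework and main theorem. Section 4 treats a single attribute and composition, and Section 5 constructs the mechanism. Section 6 is a case study, Section 7 reviews related work, and Section 8 concludes. Complete proofs are in the Appendix.

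## 2 Preliminaries

### 2.1 $\ell_p$-norm mDP

An *attribute* is a point of $\mathcal A=[0,1]^m$. We equip $\mathbb R^m$ with a norm $|\cdot|$ that depends only on the absolute values of the coordinates and gives each basis vector length one. Then $\|v\|_\infty\le|v|\le\|v\|_1$, and clamping to $\mathcal A$ is 1-Lipschitz. A *record* is $\mathbf x\in\mathcal A^N$, and
$$d_p(\mathbf x,\mathbf x')=\Big(\sum_{i=1}^N|x_i-x_i'|^p\Big)^{1/p},$$
with a maximum when $p=\infty$. For $m=1$ this is the $\ell_p$ metric on $[0,1]^N$. For $m=2$ it covers traces of $N$ locations. Throughout, $1<p\le\infty$ and $1/p+1/q=1$.

Let $\mathcal Y$ be an alphabet of $K$ symbols. A mechanism reports $\mathbf y\in\mathcal Y^N$ with probability $z(\mathbf y\mid\mathbf x)$.

**Definition 1 (mDP [2]).** A mechanism is *$(\epsilon_{\rm tot},d_p)$-mDP* if $z(\mathbf y\mid\mathbf x)\le e^{\epsilon_{\rm tot}d_p(\mathbf x,\mathbf x')}z(\mathbf y\mid\mathbf x')$ for all $\mathbf x,\mathbf x'\in\mathcal A^N$ and all $\mathbf y$.

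**Threat model.** The adversary knows the mechanism and sees its output. The guarantee must hold for all pairs of records in the continuous domain, including records outside the support of the prior. Priors are used only to measure utility.

### 2.2 Perturbation Optimization

Let $\mathcal L:\mathcal A\times\mathcal Y\to[0,1]$ be $L$-Lipschitz in its first argument, and put $\mathcal L(\mathbf x,\mathbf y)=\frac1N\sum_i\mathcal L(x_i,y_i)$. Fix $\epsilon>0$. For a prior $\mu$ on $\mathcal A^N$, define
$$\mathrm{OPT}_N(\mu,\epsilon)=\inf_z\mathbb E_{\mathbf X\sim\mu}\,\mathcal L(\mathbf X,\mathbf Y),\qquad 
\mathrm{OPT}^{\rm wc}_N(\epsilon)=\inf_z\sup_{\mathbf x}\mathbb E\,\mathcal L(\mathbf x,\mathbf Y).$$
Both infima range over all $(\epsilon N^{1/q},d_p)$-mDP mechanisms.

The expected loss of such a mechanism is $(L+\epsilon N^{1/q})$-Lipschitz in $\mathbf x$. Hence $\mathrm{OPT}_N(\cdot,\epsilon)$ is Lipschitz for the Wasserstein distance $W_1$. As an infimum of linear functions, it is also concave.

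Logarithms are natural, $H_2$ is the binary entropy, and $\hat\pi_{\mathbf x}$ is the empirical distribution of $x_1,\dots,x_N$. For random attributes, $\|X-X'\|_p$ is the $L_p$ norm of $|X-X'|$. Unless stated otherwise, constants depend only on $m,K,L,p,\epsilon$. Running times assume exact real arithmetic, evaluation of $\mathcal L$ and $|\cdot|$, and exact sampling of scalar noise.

### 2.3 Limitations of Dimension-Wise Composition

Suppose the attributes are divided into groups, and a mechanism has budget $\epsilon_g$ when only group $g$ changes. By Hölder's inequality, it is $(\epsilon N^{1/q},d_p)$-mDP whenever
$$\sum_g\epsilon_g^{\,q}\le N\epsilon^q. \tag{1}$$
This is the rule of [1, Theorem 1].

In the excluded case $p=1$, composition loses nothing for i.i.d. priors. Averaging a mechanism over all attributes but one gives an $\epsilon$-mDP mechanism for that attribute, so $\mathrm{OPT}_N=\mathrm{OPT}_1$.

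For $p>1$, mDP bounds only the dual norm of $\nabla_{\mathbf x}\ln z(\mathbf y\mid\mathbf x)$. A mechanism may distribute this gradient differently at each $(\mathbf x,\mathbf y)$, whereas (1) fixes one distribution in advance.

## 3 Framework

**Definition 2 (Stability).** A random pair $(X,Y)\in\mathcal A\times\mathcal Y$ is *$(\epsilon,\eta)$-stable* if
$$H(Y\mid X')-H(Y\mid X)\le\epsilon\|X-X'\|_p+\eta \tag{2}$$
for every $\mathcal A$-valued $X'$ jointly distributed with $(X,Y)$. It is *$\epsilon$-stable* if this holds with $\eta=0$. It is stable *on $G\subseteq\mathcal A$* if $X$ takes values in $G$ and (2) holds for all $G$-valued $X'$.

The left side of (2) equals $I(X;Y)-I(X';Y)$. The variable $X'$ may depend on $Y$, and its law need not be that of $X$.

**Definition 3 (Single-attribute loss).** For a prior $\pi$ on $\mathcal A$, let
$$D_\eta(\pi,\epsilon)=\inf\{\mathbb E\,\mathcal L(X,Y):X\sim\pi,\ (X,Y)\text{ is }(\epsilon,\eta)\text{-stable}\}.$$
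Write $D=D_0$, and let
$$\overline D(\pi,\epsilon)=\lim_{\rho\downarrow0}\ \sup_{W_1(\pi',\pi)\le\rho}D(\pi',\epsilon).$$

The rates below use
$$\bar p=\min(p,2),\qquad\theta=1-1/\bar p,\qquad\alpha=\frac{\theta}{4m+4}.$$

**Theorem 1 (Optimal trade-off).** *In the setting of Section 2, the following hold.*

*(a) For every prior $\pi$ on $\mathcal A$,*
$$\lim_{N\to\infty}\mathrm{OPT}_N(\pi^{\otimes N},\epsilon)=\inf_N\mathrm{OPT}_N(\pi^{\otimes N},\epsilon)=\overline D(\pi,\epsilon).$$

*(b) If $\pi$ has finite support, or if $m=1$ and $\pi$ has a continuous positive density on $[0,1]$, then $\overline D(\pi,\epsilon)=D(\pi,\epsilon)$.*

*(c) There is a constant $C$ such that, for every $N$,*
$$\sup_\pi D(\pi,\epsilon)\le\mathrm{OPT}_N^{\rm wc}(\epsilon)\le\sup_\pi D(\pi,\epsilon)+CN^{-\alpha}.$$

The lower bounds come from Section 4. The upper bounds come from a mechanism with three steps:

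① **Jittering and rounding.** Add a little noise to each attribute and round it to an anchor in $\mathcal A$.

② **Anchor channel optimization.** Compute a nearly stable channel for the histogram of the rounded attributes.

③ **Perturbation sampling.** Draw an output whose joint histogram with the anchors follows this channel. With a very small probability, draw from a fallback distribution instead.

**Intuition behind the design.** The channel in Step ② depends on the secret record, possibly discontinuously. Nevertheless, stability forces every output probability to agree, up to a factor $e^{o(N)}$, with one fixed log-Lipschitz function. This gives mDP with additive slack $o(N)$, and the noise in Step ① removes the slack. Normalization contributes only to the slack, so the factor of two paid for it in [1, 9] does not arise.

Theorem 1 is proved in Appendix A.7.

## 4 Single-Attribute Stability and Privacy Composition

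**Lemma 1 (Superadditivity of information loss).** *Let $X_1,\dots,X_n$ be independent, and let $Y_1,\dots,Y_n$ be finite-valued and arbitrarily dependent on them. Given $(\mathbf X,\mathbf Y)$, generate $X_1',\dots,X'_n$ independently, each $X_i'$ by a kernel applied to $(X_i,Y_i)$. Then*
$$I(\mathbf X;\mathbf Y)-I(\mathbf X';\mathbf Y)\ge\sum_i\big[I(X_i;Y_i)-I(X_i';Y_i)\big].$$

**Proposition 1 (Necessity of stability).** *For all $N$ and $\pi$, $\mathrm{OPT}_N(\pi^{\otimes N},\epsilon)\ge\overline D(\pi,\epsilon)\ge D(\pi,\epsilon)$.*

*Proof Sketch.* Privacy bounds the information lost when the whole record is moved. Lemma 1 divides this bound among the attributes. See Appendix A.1. ∎

For $p<\infty$, define the *budget curve* of a pair by
$$B_{X,Y}(\lambda)=q(p\lambda)^{q-1}\Psi_{X,Y}(\lambda),\qquad\lambda>0,$$
where
$$\Psi_{X,Y}(\lambda)=\sup_{X'}\big\{H(Y\mid X')-H(Y\mid X)-\lambda\,\mathbb E|X-X'|^p\big\}.$$

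**Theorem 2 (Exact dimension-wise composition).** *Let $p<\infty$.*

*(a) A pair $(X,Y)$ is $\epsilon$-stable if and only if $B_{X,Y}(\lambda)\le\epsilon^q$ for all $\lambda>0$.*

*(b) Suppose that $|\cdot|$ is the $\ell_p$ norm, $\pi=\pi_1\otimes\dots\otimes\pi_m$, $\mathcal Y=\prod_j\mathcal Y_j$, and $\mathcal L(x,y)=\sum_j\mathcal L_j(x_j,y_j)$. Then $D(\pi,\epsilon)$ is the infimum of $\sum_j\mathbb E\,\mathcal L_j(X_j,Y_j)$ over pairs with $X_j\sim\pi_j$ such that*
$$\sum_{j=1}^mB_{X_j,Y_j}(\lambda)\le\epsilon^q\quad\text{for all }\lambda>0. \tag{3}$$

*Proof Sketch.* Part (a) is Young's inequality. Part (b) combines Lemma 1 with subadditivity of entropy. See Appendix A.2. ∎

**Remark.** An $\epsilon_j$-mDP channel yields an $\epsilon_j$-stable pair, so its curve is at most $\epsilon_j^q$. The Hölder rule is thus what remains of (3) when each curve is replaced by a constant upper bound.

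**Discussion: rate–distortion as a special case.** Let $p=\infty$, let $|\cdot|$ be the maximum norm, and let $\pi$ be supported on $\{0,1\}^m$. If $\|X-X'\|_\infty<1/2$, then $X'$ determines $X$ and no information is lost. Moving $X$ to the center of the cube costs exactly $1/2$ and destroys all information. Stability therefore means $I(X;Y)\le\epsilon/2$, and $D$ is Shannon's distortion–rate function at rate $\epsilon/2$.

## 5 Multi-Dimensional Mechanism

Assume that $N$ is sufficiently large, and set
$$h=\frac1{\lceil N^{1/(2m+2)}\rceil},\qquad\sigma=h^{\theta/2},\qquad\eta=(\epsilon m+1)h.$$
The anchor set is $G=\{0,h,\dots,1\}^m$, and $M=|G|$. Note that
$$\sigma\le N^{-\alpha},\qquad M/N=O(h^3),\qquad M^2K\ln(N+1)=O(hN). \tag{4}$$

### 5.1 Step ① – Jittering and Rounding

Let $\boldsymbol\xi\in\mathbb R^{mN}$ have independent coordinates with density proportional to $1/\cosh t$. Let $\mathrm{rd}:\mathcal A\to G$ round each coordinate, so that $|\mathrm{rd}(a)-a|\le mh/2$. Given a $\Lambda$-Lipschitz map $T:\mathbb R^m\to\mathcal A$, to be chosen later, compute
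$$u_i=\mathrm{rd}\big(T(x_i+\sigma\xi_i)\big),\qquad i=1,\dots,N.$$

**Lemma 2 (From additive slack to exact privacy).** *Let $\beta\ge0$ and $\zeta>0$, and let $f:\mathbb R^{mN}\to(0,1]$ be measurable with*
$$|\ln f(\mathbf v)-\ln f(\mathbf v')|\le\beta N^{1/q}d_p(\mathbf v,\mathbf v')+\zeta N\quad\text{for all }\mathbf v,\mathbf v'.$$
*Then $\mathbf x\mapsto\ln\mathbb E f(\mathbf x+\sigma\boldsymbol\xi)$ is Lipschitz for $d_p$ with constant*
$$\big(\beta+(2m+1)\zeta^\theta/\sigma\big)N^{1/q}.$$

*Proof Sketch.* The smoothed function cannot fall far below its tangent plane. A large gradient would therefore produce an increment that the hypothesis forbids. See Appendix A.3. ∎

### 5.2 Step ② – Anchor Channel Optimization

For $r\in\mathcal R=\{h,2h,\dots,m\}$, define
$$c_r(t)=\frac rq+\frac{t^p}{p\,r^{p-1}}.$$
When $p=\infty$, let $c_r(t)=r$ for $t\le r$ and $c_r(t)=\infty$ otherwise.

**Definition 4 (Anchor program).** Let $P=\hat\pi_{\mathbf u}$. The variables are stochastic matrices $W$ and $V_r$, $r\in\mathcal R$, from $G$ to $\mathcal Y$, with all entries of $V_r$ at least $h/(2K)$. Minimize $\sum_{a,y}P(a)W(y\mid a)\mathcal L(a,y)$ subject to
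$$\Phi_r:=\sum_{a,y}P(a)W(y\mid a)\max_{b\in G}\Big[\ln\frac{W(y\mid a)}{V_r(y\mid b)}-\epsilon\,c_r(|a-b|)\Big]\le\eta+2h\qquad(r\in\mathcal R).$$
Terms with $W(y\mid a)=0$ are zero.

**Proposition 2 (Correctness of the program).** *The anchor program is convex. In time polynomial in $N$, one can deterministically compute from it a distribution $Q_P$ on $G\times\mathcal Y$ such that:*

1. *its first marginal is $P$, and its entries are multiples of $1/N$;*
2. *it is $(\epsilon,O(h))$-stable on $G$;*
3. *its expected loss is at most $D_\eta(P,\epsilon)+O(h)$.*

The proof, which uses the minimax theorem, is in Appendix A.4.

### 5.3 Step ③ – Perturbation Sampling

The *joint type* of $(\mathbf u,\mathbf y)$ is the empirical distribution of the pairs $(u_i,y_i)$. Let $\hat H(\mathbf y\mid\mathbf u)$ be its conditional entropy. We use the Lipschitz envelope
$$\phi(\mathbf u,\mathbf y)=\max_{\mathbf u'\in G^N}\big\{N\hat H(\mathbf y\mid\mathbf u')-\epsilon N^{1/q}d_p(\mathbf u,\mathbf u')\big\}.$$

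**Definition 5 (Sampler).** Let $\tau=(N+1)^{-M^2K}$. With probability $1-\tau$, output a uniformly random $\mathbf y$ whose joint type with $\mathbf u$ is $Q_P$. With probability $\tau$, output $\mathbf y$ with probability proportional to $e^{-\phi(\mathbf u,\mathbf y)}$. Call the resulting distribution $z_0(\cdot\mid\mathbf u)$.

**Proposition 3 (Privacy with additive slack).** *The sampler runs in expected polynomial time. All its probabilities are positive, and for all $\mathbf u,\mathbf u',\mathbf y$,*
$$|\ln z_0(\mathbf y\mid\mathbf u)-\ln z_0(\mathbf y\mid\mathbf u')|\le\epsilon N^{1/q}d_p(\mathbf u,\mathbf u')+O(hN).$$

*Proof Sketch.* Counting sequences of each joint type shows that $\ln z_0=-\phi+O(hN)$. See Appendix A.5. ∎

**Theorem 3 (Prior-free mechanism).** *There is a constant $C$ with the following property. For every $N$, there is an $(\epsilon N^{1/q},d_p)$-mDP mechanism on $\mathcal A^N$ that runs in expected time polynomial in $N$ and satisfies, for every record $\mathbf x$,*
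$$\mathbb E\,\mathcal L(\mathbf x,\mathbf Y)\le\sup\big\{D(\pi',\epsilon):W_1(\pi',\hat\pi_{\mathbf x})\le CN^{-\alpha}\big\}+CN^{-\alpha}.$$

*Proof Sketch.* Take $T$ to be a slight contraction followed by clamping. The contraction pays for the extra budget in Lemma 2. See Appendix A.6. ∎

Treating blocks of attributes as single attributes extends optimality to correlated records, such as Markov traces.

**Corollary 1 (Stationary priors).** *There is one sequence of $(\epsilon N^{1/q},d_p)$-mDP mechanisms with the following property. For every stationary process on $\mathcal A$, with $N$-dimensional marginals $\mu_N$, its expected loss is $\mathrm{OPT}_N(\mu_N,\epsilon)+o(1)$. The rate may depend on the process.*

## 6 Case Study: Binary Attributes in a Continuous Domain

Let $m=1$, $\mathcal Y=\{0,1\}$ and $\mathcal L(x,y)=|x-y|$, and let $\pi$ be uniform on $\{0,1\}$. Privacy is still required on all of $[0,1]^N$. The *advantage* of a mechanism is $1/2$ minus its expected loss. Define
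$$A(\lambda)=\max_{0\le b\le1}\big(e^{-\lambda b^p}+e^{-\lambda(1-b)^p}\big),\qquad s(\lambda)=1-\frac1{A(\lambda)}\in\big(0,\tfrac12\big),$$
and let $\mathrm{kl}$ denote binary relative entropy.

**Theorem 4 (Exact solution).** *For $1<p<\infty$, the limit of $\mathrm{OPT}_N(\pi^{\otimes N},\epsilon)$ is the least $t\in[0,1/2]$ such that*
$$q(p\lambda)^{q-1}\,\mathrm{kl}\big(t\,\|\,s(\lambda)\big)\le\epsilon^q\quad\text{for all }\lambda>0\text{ with }s(\lambda)>t.$$
*As $\epsilon\to0$, the limiting optimal advantage is*
$$(1+o(1))\,\frac{q+1}4\Big(\frac\epsilon q\Big)^{q/(q+1)}.$$

**Proposition 4 (Existing designs).** *The following hold for every $N$, even after arbitrary post-processing.*

*(a) A mechanism certified by (1), with groups of at most $n$ attributes, has advantage at most $n^{1/q}\epsilon/4$.*

*(b) A mechanism that adds a data-independent noise vector, with an $\epsilon N^{1/q}$-Lipschitz log-density for $d_p$, has advantage at most $\epsilon/4$.*

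Part (a) with $n=1$ covers the interpolation mechanism of [1], for every grid and every budget allocation. Part (b) covers the multivariate Laplace and $K$-norm mechanisms with optimal remapping.

For $p=2$, Theorem 4 gives $(\frac34+o(1))(\epsilon/2)^{2/3}$. At $\epsilon=0.1$, the leading term is about $0.10$, compared with $\epsilon/4=0.025$. Both results are proved in Appendix A.8.

## 7 Related Works

The closest work is the optimization framework of Qiu [1] and its extensions [5, 6]. We take from [1] the problem, the use of anchors, and rule (1). These works construct private mechanisms but do not identify the high-dimensional optimum.

Exact optimality results for mDP are known on an interval [13] and for data-independent additive noise [14]. Boedihardjo, Strohmer and Vershynin [15] relate the trade-off on general metric spaces to metric entropy. High-dimensional additive noise under relaxed privacy definitions is studied in [16, 17], and asymptotic prior-free optimality for histograms in [18]. Our optimum ranges over all mechanisms, and Section 6 shows that this can matter by an unbounded factor.

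Differential privacy has been connected to rate–distortion theory under Hamming distortion [19, 20]. Nearly uniform sampling from a set of good outputs is used for local privacy with large budgets [21]. The minimum of $I(X';Y)$ under a distortion constraint is the privacy–distortion function of [22]. Here it appears as a constraint that characterizes pure mDP.

Several ingredients are standard. Lipschitz envelopes underlie the extension lemma of [9], and our counting uses the method of types [10]. Entropy differences are bounded through Lipschitz log-densities and couplings in [23].

## 8 Conclusion

For $p>1$, additive Lipschitz loss and many i.i.d. attributes, the limiting optimal utility under pure $\ell_p$-norm mDP is determined by a stability condition on one attribute. A prior-free mechanism attains it with exact privacy on the continuous domain. Fixed per-coordinate budgets in general do not.

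The result is asymptotic. Our exponent $\alpha$ is small ($1/16$ for scalar attributes and $p\ge2$), and our constants grow exponentially with $m$. We therefore make no claim about performance at moderate $N$. We also do not know whether $\overline D=D$ for every prior.

## Ethical Considerations

This work uses no data. The total budget grows with $N$, and our mechanism may spend much of it on a few attributes. Applications that need a separate guarantee for each attribute should impose one, since $\ell_p$-norm mDP alone bounds that leakage only through the total budget.

## Appendix A: Omitted Proofs

We repeatedly use the cross-entropy inequality: $H(Y\mid X')\le\mathbb E[-\ln V(Y\mid X')]$ for every channel $V$.

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $P_{\mathbf y}$ be the law of $\mathbf X$ given $\mathbf Y=\mathbf y$. Put $R_{\mathbf y}=\bigotimes_i\mathrm{Law}(X_i\mid Y_i=y_i)$ and $\nu=\bigotimes_i\mathrm{Law}(X_i)$. Define $P'_{\mathbf y},R'_{\mathbf y},\nu'$ in the same way from $\mathbf X'$.

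The function $\ln(dR_{\mathbf Y}/d\nu)(\mathbf X)$ is a sum of integrable terms with means $I(X_i;Y_i)$. Therefore
$$\mathbb E\,\mathrm{KL}(P_{\mathbf Y}\|\nu)=\mathbb E\,\mathrm{KL}(P_{\mathbf Y}\|R_{\mathbf Y})+\sum_iI(X_i;Y_i),$$
and the same identity holds with primes. By independence, the left side equals $I(\mathbf X;\mathbf Y)$, which is finite. Its primed version equals $I(\mathbf X';\mathbf Y)+\mathrm{KL}(\mathrm{Law}(\mathbf X')\|\nu')$, and so is at least $I(\mathbf X';\mathbf Y)$.

For each $\mathbf y$, the same product kernel sends $P_{\mathbf y}$ to $P'_{\mathbf y}$ and $R_{\mathbf y}$ to $R'_{\mathbf y}$. Data processing gives $\mathrm{KL}(P'_{\mathbf y}\|R'_{\mathbf y})\le\mathrm{KL}(P_{\mathbf y}\|R_{\mathbf y})$. Subtracting the two identities proves the lemma. ∎

*Proof of Proposition 1.* Let $z$ be $(\epsilon N^{1/q},d_p)$-mDP and let $\mathbf X\sim\pi^{\otimes N}$. Average $z$ over simultaneous permutations of input and output. This preserves privacy and expected loss, and gives all pairs $(X_i,Y_i)$ the law of one pair $(X,Y)$.

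Given any $X'$ jointly distributed with $(X,Y)$, apply its kernel independently to each $(X_i,Y_i)$. Then
$$
\begin{aligned}
H(\mathbf Y\mid\mathbf X')&\le\mathbb E[-\ln z(\mathbf Y\mid\mathbf X')]\\
&\le\mathbb E[-\ln z(\mathbf Y\mid\mathbf X)]+\epsilon N^{1/q}\,\mathbb E\,d_p(\mathbf X,\mathbf X')\\
&\le H(\mathbf Y\mid\mathbf X)+\epsilon N\|X-X'\|_p .
\end{aligned}
$$
By Lemma 1, $N[I(X;Y)-I(X';Y)]\le\epsilon N\|X-X'\|_p$. So $(X,Y)$ is $\epsilon$-stable, and its loss is that of $z$.

Thus $\mathrm{OPT}_N(\pi^{\otimes N},\epsilon)\ge D(\pi,\epsilon)$ for every $\pi$. The left side is continuous in $\pi$, so it also dominates $\overline D$. ∎

### A.2 Proof of Theorem 2

Young's inequality and its equality case give, for $t\ge0$,
$$\epsilon t=\inf_{\lambda>0}\big\{\lambda t^p+\epsilon^q(p\lambda)^{1-q}/q\big\}.$$
Substituting $t=\|X-X'\|_p$ in (2) proves (a).

For (b), note that $|X-X'|^p=\sum_j|X_j-X'_j|^p$. For any pair with $X\sim\pi$, Lemma 1 gives $\Psi_{X,Y}\ge\sum_j\Psi_{X_j,Y_j}$. The coordinate pairs of an $\epsilon$-stable pair therefore satisfy (3).

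Conversely, take pairs satisfying (3) and make them independent. Then $H(Y\mid X)=\sum_jH(Y_j\mid X_j)$, while $H(Y\mid X')\le\sum_jH(Y_j\mid X_j')$ for every $X'$. Hence $\Psi_{X,Y}\le\sum_j\Psi_{X_j,Y_j}$, and $(X,Y)$ is $\epsilon$-stable. The loss is unchanged in both directions. ∎

### A.3 Proof of Lemma 2

Let $g=\ln\cosh$. Since $|g'|\le1$ and $0\le g''\le1$,
$$g(t+s)-g(t)-sg'(t)\le\min(2|s|,s^2/2)\le2|s|^{\bar p}. \tag{5}$$

Put $F(\mathbf x)=\ln\mathbb Ef(\mathbf x+\sigma\boldsymbol\xi)$ and fix $\mathbf x$. Let $\nu$ be the law of $\boldsymbol\xi$ reweighted by $f(\mathbf x+\sigma\boldsymbol\xi)$ and normalized. A change of variables gives
$$F(\mathbf x+\mathbf w)-F(\mathbf x)=\ln\mathbb E_\nu\exp\sum_{i,j}\big[g(\xi_{ij})-g(\xi_{ij}-w_{ij}/\sigma)\big].$$
As $g'$ is bounded, $F$ is differentiable, with $\partial_{ij}F(\mathbf x)=\mathbb E_\nu g'(\xi_{ij})/\sigma$. Jensen's inequality and (5) yield
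$$F(\mathbf x+\mathbf w)-F(\mathbf x)\ge\langle\nabla F(\mathbf x),\mathbf w\rangle-2\sum_{i,j}|w_{ij}/\sigma|^{\bar p}.$$

Let $d_p(\mathbf w,0)=tN^{1/p}$. By hypothesis, the left side is at most $\beta Nt+\zeta N$. Since $|w_{ij}|\le|w_i|$ and $\bar p\le p$, we also have $\sum_{i,j}|w_{ij}|^{\bar p}\le mNt^{\bar p}$. Maximizing over such $\mathbf w$ bounds the dual norm of the gradient:
$$\|\nabla F(\mathbf x)\|_*\le N^{1/q}\Big(\beta+\frac{\zeta+2m(t/\sigma)^{\bar p}}t\Big).$$
Taking $t=\sigma\zeta^{1/\bar p}$ gives the stated constant at every $\mathbf x$. ∎

### A.4 Proof of Proposition 2

We first show that stability tolerates small changes in total variation. Put $\omega(\gamma)=H_2(\gamma)+\gamma\ln K$.

**Lemma 3.** *Let $X$ and $\tilde X$ take values in $S\subseteq\mathcal A$, and let the laws of $(X,Y)$ and $(\tilde X,\tilde Y)$ be within total variation $\gamma\le1/2$. If $(X,Y)$ is $(\epsilon,\eta')$-stable on $S$, then $(\tilde X,\tilde Y)$ is $(\epsilon,\eta'+2\omega(\gamma))$-stable on $S$.*

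*Proof.* Couple the pairs so that they agree outside an event $E$ of probability at most $\gamma$. Conditioning on its indicator gives
$$H(Y\mid X)\le H_2(\gamma)+\gamma\ln K+\Pr(E^c)\,H(\tilde Y\mid\tilde X,E^c)\le\omega(\gamma)+H(\tilde Y\mid\tilde X).$$
Given $\tilde X'$, realize it on this probability space. Set $X'=\tilde X'$ off $E$ and $X'=X$ on $E$. Then $\|X-X'\|_p\le\|\tilde X-\tilde X'\|_p$. The pairs $(X',Y)$ and $(\tilde X',\tilde Y)$ agree off $E$, so the same argument gives $H(\tilde Y\mid\tilde X')\le H(Y\mid X')+\omega(\gamma)$. Now apply (2) to $X'$. ∎

*Proof of Proposition 2.* Let $Z$ be a random variable in $[0,m]$. Then
$$\mathbb E\,c_r(Z)\ge\|Z\|_p\ \text{ for all }r\in\mathcal R,\qquad\min_{r\in\mathcal R}\mathbb E\,c_r(Z)\le\|Z\|_p+h. \tag{6}$$
The first bound is Young's inequality, and is immediate for $p=\infty$. For the second, take the least $r\ge\|Z\|_p$ in $\mathcal R$, for which $\mathbb E\,c_r(Z)\le r$.

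*Convexity.* The function $w\ln(w/v)$ is jointly convex. Each $\Phi_r$ is thus a nonnegative combination of maxima of convex functions, the maxima being over those $b$ with finite cost.

*Value.* Let $(U,Y)$ be $(\epsilon,\eta)$-stable, with $U\sim P$ and channel $W$. Fix $r$ and consider
$$\Gamma(\kappa,V)=\mathbb E\Big[\ln\frac{W(Y\mid U)}{V(Y\mid U')}-\epsilon\,c_r(|U-U'|)\Big].$$
Here $\kappa$ ranges over kernels that generate $U'\in G$ from $(U,Y)$ using only moves of finite cost, and $V$ ranges over strictly positive channels. The first set is a compact polytope and the second is convex. The function $\Gamma$ is continuous, affine in $\kappa$ and convex in $V$. Sion's minimax theorem [11], stability and (6) give
$$\inf_V\Phi_r=\inf_V\max_\kappa\Gamma=\max_\kappa\big[H(Y\mid U')-H(Y\mid U)-\epsilon\,\mathbb E\,c_r(|U-U'|)\big]\le\eta .$$
Choose $V$ with $\Phi_r\le\eta+h$ and replace it by $(1-h/2)V+h/(2K)$. This increases $\Phi_r$ by at most $-\ln(1-h/2)\le h$. So $W$ is feasible, and the value of the program is at most $D_\eta(P,\epsilon)$. The program is always feasible, because a constant $Y$ is stable.

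*Solving.* For each $v\in\{0,h/2,\dots,1\}$, minimize the maximum of the objective minus $v$ and the quantities $\Phi_r-\eta-2h$. This is a convex function on a product of simplices of polynomial dimension, with values in $[-1,1+\ln(2K/h)]$. The ellipsoid method [12] minimizes it to accuracy $h/2$ in polynomial time. Take the least $v$ whose computed value is at most $h/2$. The resulting point has loss at most $D_\eta(P,\epsilon)+h$ and satisfies $\Phi_r\le\eta+3h$ for all $r$.

*Stability.* Let $(U,Y)$ have the computed law $P(a)W(y\mid a)$, and let $U'$ be $G$-valued. With $r$ attaining the minimum in (6),
$$H(Y\mid U')-H(Y\mid U)\le\mathbb E\ln\frac{W(Y\mid U)}{V_r(Y\mid U')}\le\Phi_r+\epsilon\,\mathbb E\,c_r(|U-U'|)\le\epsilon\|U-U'\|_p+O(h).$$

*Rounding.* Round each number $NP(a)W(y\mid a)$ up or down, preserving the integer row sums $NP(a)$. This defines $Q_P$ and changes the law by at most $MK/N=O(h^3)$ in total variation. The loss changes by at most this amount, and Lemma 3 gives the stability claim. ∎

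### A.5 Proof of Proposition 3

Put $J=(N+1)^{MK}$. We use two facts from [10, Chapter 2]. For fixed $\mathbf u$, there are at most $J$ joint types. The number of sequences having the same joint type with $\mathbf u$ as $\mathbf y$ lies between $e^{N\hat H(\mathbf y\mid\mathbf u)}/J$ and $e^{N\hat H(\mathbf y\mid\mathbf u)}$.

Taking $\mathbf u'=\mathbf u$ shows that $\phi(\mathbf u,\mathbf y)\ge N\hat H(\mathbf y\mid\mathbf u)$. For constant $\mathbf y$ we have $\phi=0$. Therefore
$$1\le\sum_{\mathbf y}e^{-\phi(\mathbf u,\mathbf y)}\le J .$$

Suppose $(\mathbf u,\mathbf y)$ has joint type $Q_P$, and let $\mathbf u'\in G^N$. Evaluate the three sequences at a uniformly random index to obtain $(U,Y,U')$. Then $N\|U-U'\|_p=N^{1/q}d_p(\mathbf u,\mathbf u')$, so stability of $Q_P$ gives
$$\phi(\mathbf u,\mathbf y)\le N\hat H(\mathbf y\mid\mathbf u)+O(hN).$$
The first branch thus gives each such $\mathbf y$ probability at most $Je^{O(hN)}e^{-\phi(\mathbf u,\mathbf y)}$. Combining the two branches, for all $\mathbf u$ and $\mathbf y$,
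$$\frac\tau J\,e^{-\phi(\mathbf u,\mathbf y)}\le z_0(\mathbf y\mid\mathbf u)\le Je^{O(hN)}e^{-\phi(\mathbf u,\mathbf y)}.$$
By (4), $\ln(J^2/\tau)=O(hN)$. The function $\phi(\cdot,\mathbf y)$ is a maximum of $\epsilon N^{1/q}$-Lipschitz functions, so the inequality in the proposition follows.

For the running time, the first branch shuffles a prescribed multiset of outputs within the positions of each anchor. In the second branch, the expression defining $\phi$ depends only on the joint type of $(\mathbf u,\mathbf u',\mathbf y)$. Enumerating these at most $1/\tau$ types tabulates $\phi$ for every joint type of $(\mathbf u,\mathbf y)$. We then draw a joint type with weight equal to its number of sequences times $e^{-\phi}$, and shuffle. This costs $\mathrm{poly}(N)/\tau$ and is done with probability $\tau$. ∎

### A.6 Proof of Theorem 3

First consider any $\Lambda$-Lipschitz $T$. Fix $\mathbf y$ and let $f(\mathbf v)=z_0(\mathbf y\mid\mathrm{rd}(T\mathbf v))$, where both maps act on each attribute. We have
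$$d_p\big(\mathrm{rd}(T\mathbf v),\mathrm{rd}(T\mathbf v')\big)\le\Lambda d_p(\mathbf v,\mathbf v')+mhN^{1/p}.$$
By Proposition 3, Lemma 2 applies with $\beta=\Lambda\epsilon$ and $\zeta=O(h)$. Since $h^\theta/\sigma=\sigma$, there is a constant $C_0$, independent of $T$, such that the mechanism is
$$\big((\Lambda\epsilon+C_0\sigma)N^{1/q},\,d_p\big)\text{-mDP}. \tag{7}$$
Proposition 2, the bound $\tau=O(h)$ and the Lipschitz property of $\mathcal L$ give
$$\mathbb E\,\mathcal L(\mathbf x,\mathbf Y)\le\mathbb E\,D_\eta(\hat\pi_{\mathbf u},\epsilon)+\frac LN\sum_i\mathbb E|u_i-x_i|+O(h). \tag{8}$$

Now let $\Lambda=1-C_0\sigma/\epsilon$, which is positive for large $N$, and let $T(v)$ be $\Lambda v$ clamped to $\mathcal A$. By (7), the mechanism is $(\epsilon N^{1/q},d_p)$-mDP. Moreover,
$$|u_i-x_i|\le mh/2+(1-\Lambda)m+\sigma|\xi_i|.$$
So the middle term of (8) is $O(\sigma)$. By Chebyshev's inequality, $\frac1N\sum_i|\xi_i|=O(1)$ except with probability $O(1/N)$. Outside that exceptional event, $W_1(\hat\pi_{\mathbf u},\hat\pi_{\mathbf x})=O(\sigma)$. As $D_\eta\le D\le1$ and $\sigma\le N^{-\alpha}$, the loss bound follows.

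For the finitely many remaining $N$, use a constant output and enlarge $C$. ∎

### A.7 Proofs of Theorem 1 and Corollary 1

*Parts (a) and (c).* Proposition 1 gives both lower bounds. Theorem 3 gives the upper bound in (c) directly. It also gives the upper bound in (a), because $W_1(\hat\pi_{\mathbf X},\pi)\to0$ in probability when $\mathbf X\sim\pi^{\otimes N}$.

*Part (b).* Fix $\delta>0$ and let $X\sim\pi$. Constants in this part may depend on $\pi$ and $\delta$. For small $\sigma$, we construct $(1+\delta)$-Lipschitz maps $T_\sigma:\mathbb R^m\to\mathcal A$ such that
$$\mathbb E|T_\sigma(X+\sigma\xi)-X|\to0,\qquad\mathrm{TV}\big(\mathrm{Law}(T_\sigma(X+\sigma\xi)),\pi\big)=O(e^{-c/\sigma}) \tag{9}$$
for some $c>0$.

Suppose first that $\pi$ has finite support. Choose $\rho>0$ so that the closed balls of radius $\rho$ about the atoms are disjoint. On the ball about an atom $a$, use the map
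$$v\mapsto a+\psi(|v-a|)(v-a),\qquad\psi(t)=\max\{0,\,1+\delta\ln(t/\rho)\}.$$
Use the identity elsewhere, and then clamp to $\mathcal A$. The map is continuous, and its local Lipschitz constant is at most $1+\delta$ because $\psi(t)+t\psi'(t)\le1+\delta$. It sends the ball of radius $\rho e^{-1/\delta}$ about $a$ to $a$. The exponential tails of $\xi$ give (9).

Suppose next that $m=1$ and $\pi$ has a continuous positive density $f$. Let $\mathrm{fold}(v)=\mathrm{dist}(v,2\mathbb Z)$. Since the noise is symmetric, $\mathrm{fold}(X+\sigma\xi)$ has density
$$f_\sigma(t)=\mathbb Ef(\mathrm{fold}(t+\sigma\xi)),\qquad t\in[0,1],$$
which converges uniformly to $f$. Let $S_\sigma$ be the increasing map that transports $f_\sigma$ to $f$. It converges uniformly to the identity, and $S_\sigma'=f_\sigma/(f\circ S_\sigma)$ converges uniformly to $1$. So $T_\sigma=S_\sigma\circ\mathrm{fold}$ satisfies (9), with total variation zero.

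In either case, run the mechanism with $T=T_\sigma$ on $\mathbf X\sim\pi^{\otimes N}$. The $u_i$ are i.i.d., and the expected total variation between $\hat\pi_{\mathbf u}$ and their law is at most $\sqrt{M/N}=O(h^{3/2})$. By Markov's inequality and (9), with probability $1-o(1)$,
$$\mathrm{TV}\big(\hat\pi_{\mathbf u},\mathrm{Law}(\mathrm{rd}(X))\big)\le2h^{5/4}. \tag{10}$$

Let $(X,Y)$ be any $\epsilon$-stable pair with $X\sim\pi$. Since $H(Y\mid\mathrm{rd}(X))\ge H(Y\mid X)$, the triangle inequality shows that $(\mathrm{rd}(X),Y)$ is $(\epsilon,\epsilon mh/2)$-stable. When (10) holds, a maximal coupling changes its first marginal to $\hat\pi_{\mathbf u}$. By Lemma 3, this adds $2\omega(2h^{5/4})=o(h)$ to the slack, so the total slack is at most $\eta$ for large $N$. Hence
$$\mathbb E\,D_\eta(\hat\pi_{\mathbf u},\epsilon)\le\mathbb E\,\mathcal L(X,Y)+o(1).$$
Since $\delta$ was arbitrary, (7), (8), (9) and part (a) give $\overline D(\pi,\epsilon')\le D(\pi,\epsilon)$ for every $\epsilon'>\epsilon$.

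Finally, run a mechanism with parameter $\epsilon'$ on the first $\lfloor(\epsilon/\epsilon')^qN\rfloor$ attributes and output constants on the rest. Its total budget is at most $\epsilon N^{1/q}$. By part (a),
$$\overline D(\pi,\epsilon)\le\overline D(\pi,\epsilon')+1-(\epsilon/\epsilon')^q.$$
Letting $\epsilon'\downarrow\epsilon$ gives $\overline D(\pi,\epsilon)\le D(\pi,\epsilon)$. ∎

*Proof of Corollary 1.* Fix $n$. Regard $\mathcal A^n$ as an attribute space with norm $d_p(\cdot,0)$, alphabet $\mathcal Y^n$ and parameter $\epsilon n^{1/q}$. Apply Theorem 3 to the $\lfloor N/n\rfloor$ complete blocks, and output constants on the remaining positions. The total budget is at most $\epsilon N^{1/q}$.

By Proposition 1 applied to one block, the function $D$ for blocks is at most $\mathrm{OPT}_n(\cdot,\epsilon)$, which is Lipschitz. The loss at $\mathbf x$ is therefore at most $\mathrm{OPT}_n(\hat\pi^{(n)}_{\mathbf x},\epsilon)+e_n(N)$. Here $\hat\pi_{\mathbf x}^{(n)}$ is the empirical law of the blocks, and $e_n(N)\to0$ as $N\to\infty$, uniformly in $\mathbf x$.

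For a stationary process, $\mathbb E\hat\pi^{(n)}_{\mathbf X}=\mu_n$. By concavity, the expected loss is at most $\mathrm{OPT}_n(\mu_n,\epsilon)+e_n(N)$. Choose $n=n(N)\to\infty$ so slowly that $e_{n(N)}(N)\to0$. This choice does not depend on the process.

By (1) and stationarity, $n\,\mathrm{OPT}_n(\mu_n,\epsilon)$ is subadditive. Fekete's lemma shows that $\mathrm{OPT}_n(\mu_n,\epsilon)$ converges, so its values at $n(N)$ and at $N$ differ by $o(1)$. ∎

### A.8 Proofs of Theorem 4 and Proposition 4

*Proof of Theorem 4.* Let $Y$ be the uniform bit $X$ flipped with probability $t\le1/2$. Fix $\lambda$, and write $A=A(\lambda)$, $s=s(\lambda)$ and $\bar s=\max(s,t)$. We claim that
$$\Psi_{X,Y}(\lambda)=\mathrm{kl}(t\,\|\,\bar s). \tag{11}$$

*Upper bound.* For $b\in[0,1]$, consider the two numbers
$$\max\{\bar s,\ (1-\bar s)e^{-\lambda|y-b|^p}\},\qquad y\in\{0,1\}.$$
They sum to at most one, because $2\bar s\le1$, $\bar s+(1-\bar s)=1$ and $(1-\bar s)A\le1$. Scale them up to a probability vector $V(\cdot\mid b)$. Then $-\ln V(Y\mid X')-\lambda|X-X'|^p$ is at most $-\ln(1-\bar s)$ when $X=Y$, and at most $-\ln\bar s$ otherwise. The cross-entropy inequality gives
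$$\Psi_{X,Y}(\lambda)\le-t\ln\bar s-(1-t)\ln(1-\bar s)-H_2(t)=\mathrm{kl}(t\,\|\,\bar s).$$

*Lower bound.* If $t\ge s$, take $X'=X$. Otherwise, let $b$ attain the maximum defining $A$, and put $w=e^{-\lambda b^p}/A$. Using an independent coin, select an event $E\subseteq\{X=Y\}$ of probability $1-t/s$. Off $E$, let $X'=X$. On $E$, let $X'$ be the point of $[0,1]$ at distance $b$ from $X$ with probability $w$, and the point at distance $1-b$ otherwise.

Given $E^c$, the bit $Y$ is $X'$ flipped with probability $s$. Given $E$, the conditional entropy of $Y$ given $X'$ is $H_2(w)$. Also,
$$H_2(w)-\lambda\big(wb^p+(1-w)(1-b)^p\big)=\ln A=-\ln(1-s).$$
Conditioning on the indicator of $E$ can only reduce entropy. Hence
$$\Psi_{X,Y}(\lambda)\ge\frac tsH_2(s)-\Big(1-\frac ts\Big)\ln(1-s)-H_2(t)=\mathrm{kl}(t\,\|\,s),$$
which proves (11).

*The limit.* By (11) and Theorem 2(a), the condition in Theorem 4 says exactly that this pair is $\epsilon$-stable. It defines a closed set containing $1/2$. Let $t^*$ be its least element. Theorem 1(a,b) shows that the limit is at most $t^*$.

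Conversely, in the proof of Proposition 1 we may also average over the flip $(\mathbf x,\mathbf y)\mapsto(\mathbf 1-\mathbf x,\mathbf 1-\mathbf y)$. The resulting stable pair is a uniform bit flipped with probability equal to the loss. So every mechanism has loss at least $t^*$.

*Asymptotics.* The function $s$ is nonincreasing. As $\lambda\to0$,
$$A(\lambda)=2-2^{1-p}\lambda+O(\lambda^2),\qquad s(\lambda)=\tfrac12-2^{-p-1}\lambda+O(\lambda^2).$$
Put $t=1/2-\Delta$ and let $\Delta\to0$. Only $\lambda=2^{p+1}\Delta v$ with $v\le1+o(1)$ contributes. Uniformly in that range, $\mathrm{kl}(t\,\|\,s)=2\Delta^2\big((1-v)^2+o(1)\big)$. Therefore
$$\sup_\lambda B_{X,Y}(\lambda)=(1+o(1))\,2q\,(p2^{p+1})^{q-1}\Delta^{q+1}\max_{0\le v\le1}v^{q-1}(1-v)^2.$$
The maximum is attained at $v=(q-1)/(q+1)$. Using $p(q-1)=q$, the right side equals
$$(1+o(1))\,q^q\Big(\frac{4\Delta}{q+1}\Big)^{q+1}.$$
By (11), the left side is nondecreasing in $\Delta$. Inverting the relation at the level $\epsilon^q$ gives the stated advantage. ∎

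*Proof of Proposition 4.* Condition on all bits except the $i$th. The advantage for bit $i$ is at most half the total variation between the two possible output laws. Post-processing cannot increase this distance.

In (a), if $i$ lies in group $g$, the two laws have likelihood ratio within $e^{\pm\epsilon_g}$. Their distance is at most $\tanh(\epsilon_g/2)\le\epsilon_g/2$. With group sizes $n_g\le n$, Jensen's inequality and (1) bound the average advantage by
$$\frac1{4N}\sum_gn_g\epsilon_g\le\frac14\Big(\frac1N\sum_gn_g\epsilon_g^{\,q}\Big)^{1/q}\le\frac{n^{1/q}\epsilon}4 .$$

In (b), let $f$ be the noise density. The distance between $f$ and its unit shift in direction $i$ is at most $\frac12\int|\partial_if|$. Since $\|\nabla\ln f\|_q\le\epsilon N^{1/q}$ almost everywhere, the average advantage is at most
$$\frac1{4N}\int f\,\|\nabla\ln f\|_1\le\frac{N^{1/p}\cdot\epsilon N^{1/q}}{4N}=\frac\epsilon4 .\qquad∎$$
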